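\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of Low Regret for Distributed Learning\\ in Social Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a learning process in which each of $N$ individuals repeatedly (1) samples one of $m$ options, usually by imitating another member of the group, and (2) adopts it with a probability that depends on the latest signal of its quality.
Celis, Krafft and Vishnoi showed that a sufficiently large group has average regret at most $6\delta$, where $\delta$ measures how strongly individuals react to the signal.
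Their proof couples the group to an infinite population, controls the coupling with concentration bounds, and restarts it in epochs.
We give a direct proof, less than a page long, that needs none of these steps.
It follows one quantity, the logarithm of the probability of sampling the best option, and bounds its expected change using Jensen's inequality.
The resulting theorem is also stronger: the regret is at most $3\delta$, there is no upper limit on the time horizon, and the population need only be linear in $m$, rather than of size $m^{\Theta(1/\delta^2)}$.
\end{abstract}

\section{Introduction}

People who face a choice among options of unknown quality often copy someone else, and then keep or drop the copied option according to how well it is doing at the moment.
This behavior requires almost no memory, so any record of past performance must be stored in the popularity of the options.
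Celis, Krafft and Vishnoi \cite{CKV} formalized it as a dynamics in which every individual repeats two steps:
\begin{enumerate}
\item {\bf Sampling --} pick an option in proportion to its popularity or, with a small probability, uniformly at random;
\item {\bf Adopting --} commit to that option with a probability that is higher if its latest signal was good.
\end{enumerate}
Their main theorem says that a large but finite group following this rule earns nearly as much as it would if it knew the best option.

In an infinite population the dynamics is a form of the multiplicative weights update (MWU) method, whose regret is easy to bound.
The difficulty lies in the sampling noise of a finite population.
In \cite{CKV} it is handled by showing that the finite and infinite trajectories stay close.
The error bound in this comparison grows by a factor of $5$ per step, so the population must be very large and the comparison must be restarted periodically.
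This suggests a question: \emph{can the regret of the finite population be bounded without approximating its trajectory?}

\subsection*{Our Contribution.}
We show that it can, by running the usual potential argument for MWU on the finite population itself.
Two observations make this possible.
\begin{itemize}
\item Uniform exploration is worth one extra adopter of the best option, at the price of slightly inflating the total number of adopters.
\item On a logarithmic scale, one extra adopter pays for all of the sampling noise: if $D$ counts independent events, then $\E[\ln(D+1)]\ge\ln\E[D]$, however small $\E[D]$ may be.
\end{itemize}
The second observation is classical; our contribution is to bring it to bear on the dynamics through the first.
The proof is self-contained and has no exceptional events or case distinctions.

\section{Model, Our Results and Overview}

\subsection{The Model}\label{sec:model}

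We use the model of \cite{CKV}.
There are $N\ge2$ individuals and $m\ge2$ options, with qualities $1\ge\eta_1\ge\eta_2\ge\cdots\ge\eta_m\ge0$.
At each time $t\ge1$, a vector of signals $R^t\in\{0,1\}^m$ with $\E[R^t_j]=\eta_j$ is drawn independently of the past.
The state of the group is a probability vector $Q^t$ of popularities, and $Q^0$ is uniform.
The parameters are an exploration rate $\mu>0$ and adoption probabilities $\beta\in(\frac12,1)$ and $\alpha:=1-\beta$.
We write $\delta:=\ln(\beta/\alpha)$, so that $\beta=\alpha e^\delta$.
Given the past and $R^t$, the individuals carry out the following two stages independently of one another.

\paragraph{(1) Sampling.}
An individual draws an option uniformly with probability $\mu$, and from $Q^{t-1}$ otherwise.
That is, she considers option $j$ with probability
\[
p_j^{t-1}:=(1-\mu)Q_j^{t-1}+\frac{\mu}{m}.
\]

\paragraph{(2) Adopting.}
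She adopts the sampled option $j$ with probability $\beta$ if $R^t_j=1$, and with probability $\alpha$ if $R^t_j=0$.
Otherwise she adopts nothing at time $t$.

Let $D^t_j$ be the number of individuals who adopt $j$ at time $t$, and let $D^t:=\sum_jD^t_j$.
The new popularities are $Q^t_j:=D^t_j/D^t$.
The case $D^t=0$ is left unspecified in \cite{CKV}; we allow $Q^t$ to be any probability vector in that case.

\subsection{Our Results and Overview}

Writing $\ip{x}{y}:=\sum_jx_jy_j$, the average regret of the group is
\[
\Reg_N(T):=\eta_1-\frac1T\sum_{t=1}^T\E\big[\ip{Q^{t-1}}{R^t}\big].
\]
We prove the following; see Theorem~\ref{thm:main} for the formal statement.

\emph{\textbf{A group of linear size has low regret at all large times.}
If $\delta\le1$, $6\mu\le\delta^2$ and $N$ is at least a constant times $m/(\mu\delta^2)$, then $\Reg_N(T)\le3\delta$ for every $T\ge\frac{\ln m}{\delta^2}$.}

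Our potential is $\ln p_1^t$, which starts at $-\ln m$ and never exceeds $0$.
If the counts $D^t_j$ were equal to their means, the standard MWU calculation would show that in each step the potential gains $\delta$ times the regret of that step, minus $O(\delta^2)$.
Summing over time would then bound the regret.

It therefore suffices to replace the counts by their means inside a logarithm.
For the denominator of $Q^t_1=D^t_1/D^t$, Jensen's inequality does this in the direction we need.
For the numerator it goes the wrong way, and $D^t_1$ may even be zero.
However, exploration gives the deterministic bound
\[
p^t_1\ \ge\ (1-\mu)\,\frac{D^t_1+1}{D^t+m/\mu},
\]
and the added $1$ turns the inequality for the numerator around.
The only cost of a finite population is the term $m/\mu$, which is small next to the mean of $D^t$ once $N$ is large.

\section{Related Work}

The model, the theorem that we reprove, and the connection to MWU are due to Celis, Krafft and Vishnoi \cite{CKV}.
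Every proof of this regret bound that we know of passes through an idealized infinite population.
Tao et al.\ \cite{Tao} extend the bound to networks with privacy constraints, reusing the infinite population bound and the epochs of \cite{CKV}.
Lazarsfeld and Alistarh \cite{LA} obtain regret and consensus guarantees for different protocols, in which an agent who declines to copy keeps her previous action; their framework also rests on a coupling with an idealized MWU process.
Su, Zubeldia and Lynch \cite{SZL} study whether a related bounded-memory dynamics eventually agrees on the best option.

The tools we use are standard in other areas.
Tracking the logarithm of the normalized weight of the best expert is the relative entropy analysis of MWU \cite{FS,AHK}.
Mixing with the uniform distribution is the fixed-share update of Herbster and Warmuth \cite{HW}; see also \cite{CGLS}.
Computing $\E[1/(D+1)]$ by integrating a generating function is the method of Chao and Strawderman \cite{CS}, and the resulting inequality (Fact~\ref{fct:log}) is familiar from the analysis of Laplace's add-one estimator under logarithmic loss; see, e.g., \cite{MG}.
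Finally, logarithmic potentials have been applied directly to finite populations in the runtime analysis of evolutionary algorithms.
In particular, Corus, Dang, Eremeev and Lehre \cite{CDEL} bound hitting times using a lower bound on $\E[\ln(1+cX)]$ for binomial $X$.

\section{Technical Details and Proofs}

\subsection{Basic Facts}

We use the elementary inequalities $1+x\le e^x$, $\ln(1-\mu)\ge-2\mu$ for $0\le\mu\le\frac12$, and $e^\delta-1\le\delta+\delta^2$ for $0\le\delta\le1$, together with one probabilistic fact.

\begin{fact}\label{fct:log}
If $D$ is a finite sum of independent Bernoulli random variables and $\E[D]>0$, then $\E[\ln(D+1)]\ge\ln\E[D]$.
\end{fact}

\begin{proof}
Let $a_1,\dots,a_n$ be the means of the summands. Then
\[
\E\Big[\frac1{D+1}\Big]=\int_0^1\E\big[(1-s)^D\big]\,ds=\int_0^1\prod_{i=1}^n(1-a_is)\,ds\le\int_0^1e^{-s\,\E[D]}\,ds\le\frac1{\E[D]}.
\]
By Jensen's inequality, $\E[\ln(D+1)]\ge-\ln\E[1/(D+1)]\ge\ln\E[D]$.
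\end{proof}

\subsection{Main Result: Regret in Finite Populations}

\begin{theorem}[Regret of the Finite Population Dynamics]\label{thm:main}
Let $\frac12<\beta\le\frac{e}{e+1}$ (equivalently, $0<\delta\le1$), let $0<6\mu\le\delta^2$, and let
\begin{equation}\label{eq:N}
N\ \ge\ \frac{2m}{\alpha\mu\delta^2}.
\end{equation}
Then for every $T\ge1$,
\[
\Reg_N(T)\ \le\ \frac{\ln m}{\delta T}+2\delta .
\]
In particular, $\Reg_N(T)\le3\delta$ for every $T\ge\frac{\ln m}{\delta^2}$.
\end{theorem}

We give the proof in Section~\ref{sec:proof}, after checking that this statement contains the original one.

\paragraph{Comparison with the original theorem.}
Theorem~4.4 of \cite{CKV} has the same hypotheses on $\beta$ and $\mu$, and concludes that $\Reg_N(T)\le6\delta$ for $\frac{\ln m}{\delta^2}\le T\le\frac{N^{10}}{m\delta}$.
The first of its two hypotheses on $N$ is
\[
\frac{N}{\ln N}\ge\frac{B}{(\delta'')^2},\quad\text{where}\quad
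c:=\frac{240m}{\alpha\mu},\quad
B:=\Big(\frac{4cm}{\alpha\mu}\Big)^{2\ln5/\delta^2},\quad
(\delta'')^2:=\frac{c\ln N}{4N}.
\]
The denominator $(\delta'')^2$ in the arXiv version is evidently a misprint for $\delta^2$: taken literally, $N$ cancels and the condition is never met, whereas the proof there needs a coupling error $5^T\delta''$ of at most $\delta$.
The precise correction does not matter here, because \eqref{eq:N} says only that $N\ge c/(120\delta^2)$.
Since $c\ge1/\mu\ge1/\delta^2$, we have $B\ge c^2\ge c/\delta^2$.
Hence \eqref{eq:N} follows already from $N/\ln N\ge B$.
It also follows from $\delta''\le\delta$ alone.
Thus Theorem~\ref{thm:main} implies the theorem of \cite{CKV} over its whole range of parameters.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $t\ge1$, and let $\E_t$ denote expectation given $R^t$ and everything up to time $t-1$.
Under this conditioning the individuals act independently, so each $D^t_j$ is a sum of independent Bernoulli random variables, with
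\begin{equation}\label{eq:mean}
\E_t[D^t_j]=\alpha N\,p^{t-1}_je^{\delta R^t_j}>0.
\end{equation}
Since $Q^t_1D^t=D^t_1$, even when $D^t=0$, we have $(Q^t_1+\frac\mu m)(D^t+\frac m\mu)\ge D^t_1+1$. Therefore
\[
p^t_1\ \ge\ (1-\mu)\Big(Q^t_1+\frac\mu m\Big)\ \ge\ (1-\mu)\,\frac{D^t_1+1}{D^t+m/\mu}.
\]
Take logarithms and then expectations. Applying Fact~\ref{fct:log} to the numerator and Jensen's inequality to the denominator gives
\begin{align*}
\E_t[\ln p^t_1]
&\ \ge\ \ln(1-\mu)+\ln\E_t[D^t_1]-\ln\Big(\E_t[D^t]+\frac m\mu\Big)\\
&\ \overset{\eqref{eq:mean}}{=}\ \ln(1-\mu)+\ln p^{t-1}_1+\delta R^t_1-\ln\Big(\sum_{j=1}^mp^{t-1}_je^{\delta R^t_j}+\frac{m}{\alpha\mu N}\Big).
\end{align*}
The sum over $j$ equals $1+(e^\delta-1)\ip{p^{t-1}}{R^t}$, and $\frac m{\alpha\mu N}\le\frac{\delta^2}2$ by \eqref{eq:N}.
So the last logarithm is at most
\[
(\delta+\delta^2)\ip{p^{t-1}}{R^t}+\frac{\delta^2}2\ \le\ \delta\ip{Q^{t-1}}{R^t}+\mu+\frac{3\delta^2}2,
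\]
where we used $\delta\le1$ and $\ip{p^{t-1}}{R^t}\le\min\{1,\ \ip{Q^{t-1}}{R^t}+\mu\}$.
As $\ln(1-\mu)\ge-2\mu$ and $3\mu\le\delta^2/2$, we obtain
\begin{equation}\label{eq:step}
\E_t[\ln p^t_1]-\ln p^{t-1}_1\ \ge\ \delta\big(R^t_1-\ip{Q^{t-1}}{R^t}\big)-2\delta^2.
\end{equation}
All terms are bounded, because $\mu/m\le p^t_1\le1$.
Take expectations in \eqref{eq:step} and sum over $t=1,\dots,T$.
Since $p^0_1=1/m$ and $p_1^T\le1$,
\[
\ln m\ \ge\ \E[\ln p^T_1]-\ln p^0_1\ \ge\ \delta T\cdot\Reg_N(T)-2\delta^2T.
\]
Dividing by $\delta T$ proves the theorem. \qed

\section{Conclusion and Future Work}

The regret bound for a finite group follows from the one-step inequality \eqref{eq:step}, with no need to stay near an infinite population trajectory.
The derivation of \eqref{eq:step} uses only the conditional independence of the individuals and the means \eqref{eq:mean}, so it also covers the following variants.
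\begin{itemize}
\item \emph{Different individuals.}
If individual $i$ has her own adoption probabilities $\alpha_i,\beta_i$, then \eqref{eq:mean} holds with $\alpha,\beta$ equal to their population averages and $\delta=\ln(\beta/\alpha)$.
The relation $\alpha=1-\beta$ was never used.
Hence the bound holds whenever $\alpha>0$, $0<\delta\le1$, $0<6\mu\le\delta^2$ and \eqref{eq:N} are satisfied.
\item \emph{Arbitrary start.}
For any $Q^0$ we have $p^0_1\ge\mu/m$, so the bound holds with $\ln(m/\mu)$ in place of $\ln m$.
\item \emph{Changing qualities.}
Inequality \eqref{eq:step} holds for every value of $R^t$, and for every option $k$ in place of option $1$.
Thus the signals may depend arbitrarily on the past, and the bound holds for each $k$ with $\frac1T\sum_t\E[R^t_k]$ in place of $\eta_1$.
\end{itemize}
The first two extensions are mentioned without proof in \cite{CKV}, and the third is raised there as a direction for future work.

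A designer who knows the horizon $T\ge\ln m$ may choose $\delta=\sqrt{(\ln m)/T}$ and $\mu=\delta^2/6$ in Theorem~\ref{thm:main}.
Since $\alpha\ge\frac1{e+1}$, any population of size $N\ge45\,mT^2/\ln^2m$ then attains regret at most $3\sqrt{(\ln m)/T}$, the usual MWU rate.
We have not tried to optimize \eqref{eq:N}, and it would be interesting to find the smallest population that attains this rate.
Another question is whether a similarly direct argument applies when individuals can copy only their neighbors in a network, where there is no longer a common sampling distribution $p^t$.

\end{document}
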